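# Fano's Method Is Complete: A Converse for Estimation With and Without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most minimax lower bounds are proved by the methods of Assouad, Fano, and Le Cam, which Chen, Foster, Han, Qian, Rakhlin, and Xu (2024) unified and extended to interactive decision making. We ask whether these methods can prove every true lower bound. For metric losses, we show that one of them nearly can. In *every* interactive estimation problem, the mutual-information form of the interactive Fano method, applied to mixtures, determines the minimax sample complexity up to factors $\tilde O(\log\log N)$ in the accuracy and in the number of rounds. Here $N$ is the fractional covering number. The result needs no convexity and no entropy growth condition, and it does not depend on the size of the model class.

For classes with bounded per-round divergence, Fano's method therefore always gives the correct rate exponent. More precisely, if it fails to rule out accuracy $\Delta$ in $T$ rounds, then accuracy $\kappa\Delta$ is achievable in $T^{1+2/\kappa+O(\kappa^{-2})}$ rounds, and this exponent is optimal. Without interaction, the classical method with separated hypotheses is already complete. With interaction, every fixed family of separated hypotheses can be exponentially easier than the estimation problem. As an application, we prove a strong data processing inequality for sample complexity itself.

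## 1 Introduction

The minimax sample complexity of a learning problem is the least number of observations with which some algorithm reaches a given accuracy on every model in a class. An upper bound is proved by exhibiting an algorithm, so every true upper bound has a proof of the standard form. A lower bound is usually proved by exhibiting a prior and bounding a divergence, following Assouad, Fano, or Le Cam (Yu, 1997). It is not clear that a true lower bound must have a proof of this form. When an attempt fails, one does not know whether to look for a better prior, a better algorithm, or a new method.

The difficulty is greater when data are collected interactively. The Decision-Estimation Coefficient (DEC) of Foster et al. (2021, 2023) determines the sample complexity of a model class $\mathcal M$ up to a factor $\log|\mathcal M|$. Chen et al. (2024) placed the DEC and the three classical methods in one framework, the *interactive Fano method*, and used it to introduce the *fractional covering number*. Their upper and lower bounds match up to a square for convex classes with bounded divergence, and up to an exponential for general structured bandits.

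These results show that Fano's method contains the other known methods. We study the converse question:

> *If Fano's method cannot prove that a problem is hard, must the problem be easy?*

### 1.1 Contributions

**A converse to the interactive Fano method (Section 3).** For losses given by a metric, the answer is yes. Suppose that no prior certifies, through its mutual information, that accuracy $\Delta$ needs more than $T$ rounds. Theorem 2 then gives, for every integer $k\ge1$, an algorithm with

$$\text{accuracy }(2k+3)\Delta\qquad\text{and}\qquad T\cdot\tilde O\big(k(\log N)^{1/k}\big)\text{ rounds.}$$

The model class may be nonconvex and may contain arbitrary nuisance parameters. Choosing $k\approx\log\log N$ makes both losses doubly logarithmic. Any lower bound, however it was obtained, can thus be recovered by Fano's method up to these factors.

For passive estimation, the same holds for the textbook method with a uniform prior on separated mixtures (Theorem 4). With interaction, the trade-off between accuracy and rounds is essentially exact (Theorem 5).

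**Applications and limits (Section 4).** Fano's method determines the complexity of identifying an optimal decision, in any bandit or reinforcement learning problem, up to a factor doubly logarithmic in the number of decisions. Completeness also turns inequalities about mutual information into theorems about sample complexity. For example, for any metric loss, $n$ samples released under $\varepsilon$-local privacy are worth at most about $\varepsilon^2n$ raw samples.

Finally, two ingredients of Theorem 2 cannot be removed. The bound can become exponentially loose if the soft separation of Chen et al. is replaced by classical separation, or if the metric is replaced by a general bandit loss.

### 1.2 Preliminaries

Logarithms are natural. We write $D_{\rm KL}$ for the KL divergence, $I(\cdot\,;\cdot)$ for mutual information, and $\mathrm{kl}(x\|y)$ for the divergence between Bernoulli laws. The closed ball of radius $r$ around $\theta$ is $B(\theta,r)$. The symbol $\lesssim$ hides a constant that depends only on the parameter $\alpha$ of Definition 1, and $\tilde O(x)$ hides factors polylogarithmic in $x$.

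## 2 Statistical Estimation and Interactive Estimation

We use the protocol of Decision Making with Structured Observations (Foster et al., 2021). A model $M\in\mathcal M$ assigns an observation law $M(\pi)$ to each decision $\pi\in\Pi$. In round $t$, a randomized algorithm chooses $\pi^t$ using the past and receives $o^t\sim M(\pi^t)$. After $T$ rounds it holds the history $\mathcal H^T=(\pi^t,o^t)_{t\le T}$, outputs $\hat\theta\in\Theta$, and incurs the loss $L(M,\hat\theta)$.

Except in Proposition 9, the loss is a *metric loss*. That is, $(\Theta,\rho)$ is a metric space, each model has a target $\theta_M\in\Theta$, and $L(M,a)=\rho(\theta_M,a)$. The sample complexity and the fractional covering number are

$$T^\star(\Delta)=\min\Big\{T\ge1:\ \exists\,\texttt{ALG}\ \ \forall M,\ \ \mathbb P^{M,\texttt{ALG}}\big(L(M,\hat\theta)\le\Delta\big)\ge\tfrac34\Big\},$$

$$N(\Delta)=\inf_{q}\ \sup_{M\in\mathcal M}\ \frac1{q(a:L(M,a)\le\Delta)},$$

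where $q$ ranges over distributions on $\Theta$. Only sublevel sets of the loss enter these definitions, so increasing functions of a metric, such as squared error, are covered too.

We take $\mathcal M$ finite. No bound depends on its size, and Remark 1 treats infinite classes. Some corollaries use the following condition of Chen et al. (2024), which the main theorem does not need.

**Assumption 1 (Regular class).** There is a model $\bar M$, not necessarily in $\mathcal M$, such that $D_{\rm KL}(M(\pi)\|\bar M(\pi))\le C_{\rm KL}$ for all $M\in\mathcal M$ and $\pi\in\Pi$.

This holds for finite observation spaces, and for Gaussian observations with bounded means.

### 2.1 Statistical estimation

A problem is *passive* if $\Pi$ is a single point, so that the history is an i.i.d. sample.

**Example 1.** Mean estimation in any norm, density estimation in total variation or Wasserstein distance, and estimation of an arbitrary functional are passive problems with metric losses. Composite hypothesis testing is the case of the discrete metric.

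### 2.2 Interactive estimation

**Example 2.** In adaptive sensing and active regression, $\pi$ is a measurement. In locally private estimation, $\pi$ is the channel applied to the next sample. In bandits and reinforcement learning, $\pi$ is an arm or a policy, and the target may be a parameter, a value function, or an optimal decision.

### 2.3 Background on the tightness of lower bound techniques

**Statistical estimation.** Converses are known under structural conditions. When the loss is tied to the Hellinger distance, entropy governs the minimax rate under suitable regularity (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999). For real-valued functionals, Donoho and Liu (1991) reduce estimation to binary composite testing. Polyanskiy and Wu (2019) prove tightness of the two-point method for linear functionals on convex classes. A characterization up to a doubly logarithmic factor was recently given for convex offline bandit problems (arXiv:2612.44285). We assume no relation between the loss and the observation laws.

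Fano inequalities based on small-ball probabilities are developed by Duchi and Wainwright (2013) and Chen, Guntuboyina, and Zhang (2016). Vazquez-Vilar et al. (2016) show that the Neyman–Pearson meta-converse is exact for Bayesian multiple testing. Esposito (2026) develops a loss-adapted meta-converse and asks when its relaxations are sharp up to constants or exponents. Our results address this question for mutual information, once mixtures are allowed.

**Interactive learning.** Arias-Castro et al. (2013) and Rajaraman et al. (2024) discuss the difficulty of applying Fano's method to adaptive designs. For interactive estimation, Chen et al. (2024) show that the DEC is tight up to $\log|\mathcal M|$, and that for convex classes this factor can be replaced by the entropy of the target space. Hanneke and Wang (2024) and Brukhim et al. (2025) study which quantities can characterize bandit learnability.

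**Origins of the techniques.** Our algorithm combines a posterior update with the minimax theorem, as in Exploration-by-Optimization (Lattimore and György, 2021; Foster et al., 2022) and the algorithmic information ratio (Xu and Zeevi, 2023). Drawing a random point of a cover near the target is a standard device of rate-distortion theory. Trading radius for volume is the ball-growing idea of Awerbuch and Peleg (1990) and Seymour (1995). The new step is to show that the absence of a Fano bound supplies the information that this update needs.

## 3 A General Converse

**Background: Fano certificates.** In its most general form, the interactive Fano method lets the prior and the reference distribution depend on the algorithm. It is then tight for a trivial reason: one can take the algorithm's worst model, with that model's own law as the reference. We study a much more restrictive form, in which the prior is fixed in advance and only mutual information is used. It is the mutual-information bound of Chen et al. (2024), applied to mixtures as in their derivation of Le Cam's convex hull method.

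An *indexed prior* $\mu$ is a joint law of a finite-valued index $V$ and a model $M$. Each value $v$ names a mixture of models. Define

$$G_v=\{a\in\Theta:\ L(M,a)\le\Delta\text{ for some }M\text{ with }\mu(v,M)>0\},$$

$$p_\Delta(\mu)=\sup_{a\in\Theta}\mu(a\in G_V),\qquad I_\mu(T)=\sup_{\texttt{ALG}}I(V;\mathcal H^T).$$

Thus $p_\Delta(\mu)$ bounds the success probability of a blind guess, and $I_\mu(T)$ is the most that $T$ rounds can reveal about the index.

**Definition 1.** Fix $\alpha\in(0,1/6]$. An indexed prior is a *$(T,\Delta)$-certificate* if

$$p_\Delta(\mu)\le\tfrac12\qquad\text{and}\qquad I_\mu(T)\le\alpha\log\frac1{p_\Delta(\mu)}.$$

Let $T^{\rm F}(\Delta)$ be the least $T\ge1$ for which there is no $(T,\Delta)$-certificate.

**Proposition 1 (Fano's method).** Suppose $p=p_\Delta(\mu)\le1/2$. Every $T$-round algorithm with $\mathbb P(\hat\theta\in G_V)\ge3/4$ has $I(V;\mathcal H^T)>\frac16\log(1/p)$. Consequently, $T^\star(\Delta)\ge T^{\rm F}(\Delta)$.

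*Proof.* If $\hat\theta$ is replaced by an independent copy, the event has probability at most $p$. Data processing gives $I(V;\mathcal H^T)\ge\mathrm{kl}(3/4\|p)$. The function $\mathrm{kl}(3/4\|p)-\frac16\log(1/p)$ decreases on $(0,1/2]$ and is positive at $1/2$. ∎

**The converse.** Our main result reverses this inequality.

**Theorem 2 (Completeness of the interactive Fano method).** Consider any interactive problem with a metric loss. Let $\Delta>0$, let $k\ge1$ be an integer, and put $g=(1+\log N(\Delta))^{1/k}$. Then

$$T^\star\big((2k+3)\Delta\big)\ \lesssim\ kg\log^2(2kg)\cdot T^{\rm F}(\Delta).$$

The proof is in Appendix B.1. The algorithm maintains a distribution $q$ on $\Theta$, starting from an optimal fractional cover. Suppose that the ball of radius $r+2\Delta$ around the target has $q$-mass at most $e^{-s}$. Take as index a $q$-random point within distance $r$ of the target. Roughly, a blind guess then succeeds with probability $e^{-\Omega(s)}$. Since no certificate exists, $T^{\rm F}(\Delta)$ rounds reveal $\Omega(s)$ nats about this index, and a posterior update multiplies the mass of the *smaller* ball by $e^{\Omega(s)}$.

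Mass cannot exceed one, so the larger ball must soon become heavy. In this way each increase of the radius by $2\Delta$ divides the remaining entropy by $g$, at a cost of about $g\,T^{\rm F}(\Delta)$ rounds.

**Corollary 3.** Let $\ell=\lceil\log(2+\log N(\Delta))\rceil$. Then

$$T^{\rm F}(\Delta)\le T^\star(\Delta),\qquad T^\star\big((2\ell+3)\Delta\big)\lesssim\ell\log^2(2\ell)\cdot T^{\rm F}(\Delta).$$

Under Assumption 1, we have $\ell=O(\log(2T^{\rm F}(\Delta)))$, and for each fixed $k$,

$$T^\star\big((2k+3)\Delta\big)\le\tilde O\big(T^{\rm F}(\Delta)^{1+1/k}\big),$$

with constants depending on $\alpha$, $k$, and $C_{\rm KL}$.

*Proof.* For the first claim take $k=\ell$, so that $g\le e$. For the second, linear programming duality gives a prior, with index $V=M$, for which $p_\Delta=1/N(\Delta)$. The chain rule gives $I_\mu(T)\le C_{\rm KL}T$. This prior is not a certificate at $T=T^{\rm F}(\Delta)$, so

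$$\log N(\Delta)\le\log2+C_{\rm KL}T^{\rm F}(\Delta)/\alpha.$$

Substitute this into Theorem 2. ∎

**Remark 1 (Infinite classes and rates).** Suppose that $\mathcal M$ is totally bounded under $\sup_\pi D_{\rm TV}(M(\pi),M'(\pi))+\rho(\theta_M,\theta_{M'})$. Apply Theorem 2 to a finite net. The bound on the number of rounds does not depend on the net, and the failure probability in the proof is bounded away from $1/4$. A fine enough net therefore gives the same bound for $\mathcal M$, with $2k+4$ in place of $2k+3$.

Under Assumption 1, letting $k\to\infty$ gives

$$\limsup_{\Delta\to0}\frac{\log T^\star(\Delta)}{\log(1/\Delta)}=\limsup_{\Delta\to0}\frac{\log T^{\rm F}(\Delta)}{\log(1/\Delta)},$$

and likewise for the lower limits. So Fano's method always finds the minimax exponent.

### 3.1 Completeness of the classical method without interaction

Priors $\nu_1,\dots,\nu_J$ are *$r$-separated* if models in the supports of different priors have targets more than $r$ apart. A *classical $(T,\Delta)$-certificate* consists of $J\ge2$ priors that are $2\Delta$-separated and satisfy

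$$I(V;\mathcal H^T)\le\tfrac18\log J,\qquad V\sim\mathrm{Unif}[J],\quad M\sim\nu_V .$$

The case $J=2$ is Le Cam's convex hull method in its KL form. Let $T^{\rm cl}(\Delta)$ be the least $T\ge1$ with no classical certificate. Proposition 1 gives $T^{\rm cl}(\Delta)\le T^\star(\Delta)$.

**Theorem 4.** For every passive problem with a metric loss, with $k$ and $g$ as in Theorem 2,

$$T^\star\big((4k+6)\Delta\big)\le C\,kg\log^2(2kg)\cdot T^{\rm cl}(\Delta),$$

where $C$ is an absolute constant.

In particular, the usual reduction from estimation to multiple testing loses at most doubly logarithmic factors, in any metric space. The proof is in Appendix B.2.

### 3.2 Sharpness of the trade-off

The factor $(\log N)^{1/k}$ in Theorem 2 is necessary, up to a shift of $k$ by one.

**Theorem 5.** Let $k\ge1$, and let $h\ge4$ be a power of two. There is an integer $D=O\big(k(eh)^{k+1}\log h\big)$ for which the following hold.

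1. Some problem with a metric loss has $\log N(1)\le D/h$, $\ T^{\rm F}(1)\le2$, and $T^\star(2k+2)\ge h/2$.
2. Some problem with a metric loss and binary observations has $T^{\rm F}(1)\le12D$ and $T^\star(2k+2)\ge hD/2$.

For fixed $k$, part 1 gives an overhead of $(\log N)^{1/k-o(1)}$ at accuracy $(2k+2)\Delta$. With $h=k$, it shows that the two factors in Corollary 3 cannot both be $o(\log\log N/\log\log\log N)$.

Part 2 determines the worst-case exponent for regular classes. Let $\gamma(\kappa)$ be the infimum of the exponents $\gamma$ for which $T^\star(\kappa\Delta)=O(T^{\rm F}(\Delta)^{\gamma})$ holds uniformly over problems with metric losses and binary observations. For $\kappa\ge5$,

$$1+\frac1{\lceil\kappa/2\rceil}\ \le\ \gamma(\kappa)\ \le\ 1+\frac1{\lfloor(\kappa-3)/2\rfloor},\qquad\text{so}\qquad\gamma(\kappa)=1+\frac2\kappa+O(\kappa^{-2}).$$

The construction, in Appendix B.3, is interactive and specific to mutual information. We do not know whether the trade-off improves for passive problems or for other $f$-divergences.

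## 4 Applications to Interactive Decision Making: Identification, Privacy, and Limits

A certificate involves $T$ rounds of interaction with mixtures, so $T^{\rm F}$ is not a single-round formula like the DEC. It does have the calculus of mutual information, which we use below.

### 4.1 Identifying an optimal decision

Consider any bandit or reinforcement learning problem with finitely many decisions, in which each model has a unique optimal decision $\pi_M$. The goal is to output $\pi_M$.

**Corollary 6.** With $\ell=\lceil\log(2+\log|\Pi|)\rceil$, we have $T^{\rm F}\le T^\star\lesssim\ell\log^2(2\ell)\cdot T^{\rm F}$.

*Proof.* Use the discrete metric on $\Pi$. Neither $T^{\rm F}(\Delta)$ nor $T^\star(\Delta)$ depends on $\Delta\in(0,1)$, and $N(\Delta)\le|\Pi|$. Apply Theorem 2 with $k=\ell$ and $\Delta=1/(2\ell+4)$. ∎

### 4.2 Strong data processing for sample complexity

Start from a passive problem with samples $X_t$. Let $\mathcal K$ be a family of channels with contraction coefficient at most $\eta$. This means that $I(U;Z)\le\eta I(U;X)$ for every Markov chain $U\to X\to Z$ whose second step belongs to $\mathcal K$.

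In the constrained problem, the learner adaptively chooses a channel in $\mathcal K$ and sees only its output on a fresh sample. Write $T^\star_{\mathcal K}$ for the sample complexity of this problem.

**Theorem 7.** For every passive problem with a metric loss, with $k$ and $g$ as in Theorem 2,

$$T^\star\big((4k+6)\Delta\big)\le C\,kg\log^2(2kg)\cdot\big\lceil24\,\eta\,T^\star_{\mathcal K}(\Delta)\big\rceil .$$

For $\varepsilon\le1$, every $\varepsilon$-locally private channel has $\eta=O(\varepsilon^2)$. Duchi, Jordan, and Wainwright (2018) proved this contraction and showed that it reduces the effective sample size from $n$ to $\varepsilon^2n$ in the classical lower bound methods. Theorem 7 establishes the reduction for the sample complexity itself, up to doubly logarithmic factors, for every model class and every metric. The proof is in Appendix C.1.

### 4.3 Necessity of soft separation and of the metric

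Chen et al. (2024) motivate their method by the rigidity of the classical separation condition. The next result proves that their relaxation is needed, since Theorem 4 fails exponentially under interaction.

**Proposition 8.** For every $d\ge12$ and $\varepsilon\in(0,1/4)$, there is an interactive problem on $\{0,1\}^d$, with Hamming loss and three possible observations, such that:

- for every family of $2\varepsilon d$-separated hypotheses, the true hypothesis can be identified without error in $d$ rounds;
- $T^\star(d/4)\ge\frac14e^{2\varepsilon^2d}$.

The metric is needed as well. The suboptimality of an arm need not satisfy a triangle inequality, and completeness can then fail.

**Proposition 9.** For every sufficiently large $K$, there is a structured bandit with deterministic rewards in $\{0,\frac12,1\}$, and loss equal to the suboptimality of the output arm, such that

$$T^{\rm F}(1/4)\le\lceil10\log K\rceil\qquad\text{and}\qquad T^\star(1/4)>K/8 .$$

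Both examples satisfy Assumption 1. The proofs are in Appendices C.2 and C.3.

## A Technical Tools

We use four standard facts.

**Fact A.1 (Data processing).** If $P(E)\ge\beta$ and $Q(E)\le\delta\le1$, then $D_{\rm KL}(P\|Q)\ge\beta\log(1/\delta)-\log2$. When $\beta=1$, the term $\log2$ can be dropped.

**Fact A.2 (Minimax).** Let $\mathcal C\subseteq\mathbb R^n$ be convex, and suppose that $\sup_{c\in\mathcal C}\langle\nu,c\rangle\ge z$ for every probability vector $\nu$. Then for each $z'<z$, some $c\in\mathcal C$ has all coordinates at least $z'$.

This follows by separating $\mathcal C$ from an orthant. We apply it to the vectors of expected payoffs of algorithms. These form a convex set because algorithms can be mixed.

**Fact A.3.** If $V$ is a uniform bit and $X\sim P_V$, then $I(V;X)\le D_{\rm TV}(P_0,P_1)\log2$.

This holds because the binary entropy at $x$ is at least $2\min\{x,1-x\}\log2$.

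**Fact A.4 (Shearer's inequality; Chung et al., 1986).** Let $u$ be uniform on $\{0,1\}^Z$. Suppose that each element of $Z$ lies in exactly a $1/h$ fraction of the sets $S_1,\dots,S_t$. Then every law $P$ on $\{0,1\}^Z$ satisfies

$$\frac1t\sum_{i=1}^tD_{\rm KL}(P_{S_i}\|u_{S_i})\le\frac1hD_{\rm KL}(P\|u),$$

where subscripts denote marginals.

## B Proofs from Section 3

### B.1 Proof of Theorem 2

Let $m=T^{\rm F}(\Delta)$, which we may assume finite. We use only two consequences of the absence of $(m,\Delta)$-certificates.

- **(P1)** If $p_\Delta(\mu)\le2e^{-8/\alpha}$, then $I_\mu(m)>\alpha\log(1/p_\Delta(\mu))$.
- **(P2)** If $V$ is a uniform bit whose two conditional priors are $2\Delta$-separated, then $I_\mu(m)>\alpha\log2$.

Property (P2) holds because $p_\Delta(\mu)=1/2$ in that case.

Write $B_M(r)=B(\theta_M,r)$. Call $q$ an *$r$-cover* if it is a finitely supported distribution on $\Theta$ with $q(B_M(r))>0$ for every $M$.

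**Lemma B.1 (One update).** Let $q$ be an $r$-cover, and let $s\ge16/\alpha$. There is an $m$-round algorithm that outputs an $r$-cover $q'\ge q/2$, chosen from a finite set, such that

$$\mathbb E^M\log\frac{q'(B_M(r))}{q(B_M(r))}\ge\frac{\alpha s}8\qquad\text{for every $M$ with}\quad q\big(B_M(r+2\Delta)\big)\le e^{-s}.$$

*Proof.* Let $\mathcal M'$ be the set of models satisfying the condition on the right. We may assume it is nonempty. Fix a prior $\nu$ on $\mathcal M'$, and draw

$$M\sim\nu,\qquad V\sim q(\,\cdot\mid B_M(r)).$$

Let $w$ be the law of $V$. Given an $m$-round algorithm with history $\mathcal H$, let $w_{\mathcal H}$ be the posterior law of $V$, and output $q'=(q+w_{\mathcal H})/2$.

Since $V$ and $\mathcal H$ are independent given $M$,

$$\frac{q'(B_M(r))}{q(B_M(r))}=\mathbb E\Big[\frac{q'(V)}{q(V)}\,\Big|\,M,\mathcal H\Big].$$

Jensen's inequality therefore gives

$$\mathbb E\log\frac{q'(B_M(r))}{q(B_M(r))}\ge\mathbb E\log\frac{w_{\mathcal H}(V)}{2q(V)}=I(V;\mathcal H)+D_{\rm KL}(w\|q)-\log2.\tag{1}$$

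Let $A=\{v:w(v)\le e^{s/2}q(v)\}$. We distinguish two cases.

*Case 1: $w(A)<1/2$.* We have $q(A^c)\le e^{-s/2}$, so Fact A.1 gives $D_{\rm KL}(w\|q)\ge s/4-\log2$.

*Case 2: $w(A)\ge1/2$.* Let $\mu$ be the law of $(V,M)$ given $V\in A$. We bound $p_\Delta(\mu)$.

Take any point $a$ that belongs to some $G_v$. Then there is $M_0\in\mathcal M'$ with $\rho(\theta_{M_0},a)\le\Delta$. Every $v$ with $a\in G_v$ satisfies $\rho(v,a)\le r+\Delta$, and hence lies in $B_{M_0}(r+2\Delta)$. By the definitions of $A$ and $\mathcal M'$,

$$\mu(a\in G_V)\le2\,w\big(A\cap B_{M_0}(r+2\Delta)\big)\le2e^{s/2}\,q\big(B_{M_0}(r+2\Delta)\big)\le2e^{-s/2}.$$

Thus (P1) applies, and some algorithm has $I(V;\mathcal H\mid V\in A)>\alpha(s/2-\log2)$. The event $V\in A$ is determined by $V$, so the chain rule gives

$$I(V;\mathcal H)\ge w(A)\,I(V;\mathcal H\mid V\in A)\ge\alpha s/4-\log2 .$$

In both cases, some algorithm makes (1) at least $\alpha s/4-2\log2$. This exceeds $\alpha s/8+1/2$ because $\alpha s\ge16$.

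The prior $\nu$ was arbitrary. By Fact A.2, a single algorithm has expected gain at least $\alpha s/8+1/4$ for every $M\in\mathcal M'$. The gain is uniformly continuous on the compact set of distributions $q'\ge q/2$ supported on the support of $q$. Rounding the output to a fine finite net of this set completes the proof. ∎

Since each update has finitely many possible outputs, iterating it raises no measurability issue.

**Lemma B.2 (Trading radius for entropy).** Let $q$ be an $r$-cover and $s\ge16/\alpha$. Let $n\ge16\Lambda/(\alpha s)$ and $R$ be positive integers. There is an algorithm that uses $nRm$ rounds and outputs an $r$-cover $\bar q$ with the following property. For every $M$ with $q(B_M(r))\ge e^{-\Lambda}$,

$$\mathbb P^M\Big(\bar q\big(B_M(r+2\Delta)\big)\ge\frac{e^{-s}}{nR}\Big)\ge1-2^{-R}.$$

*Proof.* Starting from $q^0=q$, apply Lemma B.1 repeatedly, with the same $r$ and $s$, to obtain $q^1,\dots,q^n$. Fix $M$ and define

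$$Z_t=\log\frac1{q^t(B_M(r))},\qquad\tau=\min\big\{t:\ q^t(B_M(r+2\Delta))>e^{-s}\big\}.$$

We have $Z_0\le\Lambda$ and $0\le Z_t\le\Lambda+t\log2$. On the event $\tau>t$, the conditional expectation of $Z_{t+1}-Z_t$ is at most $-\alpha s/8$. Hence

$$0\le\mathbb E Z_{\tau\wedge n}\le\Lambda-\frac{\alpha s}8\,\mathbb E[\tau\wedge n].$$

It follows that $\mathbb P(\tau\ge n)\le8\Lambda/(\alpha sn)\le1/2$.

Perform $R$ independent runs, and let $\bar q$ be the average of the iterates $q^0,\dots,q^{n-1}$ from all runs. With probability at least $1-2^{-R}$, one of these $nR$ distributions gives the larger ball mass above $e^{-s}$. ∎

**Lemma B.3 (Testing).** Suppose the targets of $\mathcal M_0$ and $\mathcal M_1$ are more than $2\Delta$ apart. For $\delta\le1/2$, some test distinguishes the two classes in $O(\alpha^{-2}m\log(1/\delta))$ rounds, with error probability at most $\delta$ on every model in their union.

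*Proof.* We may assume both classes are nonempty. Take any priors $\nu_0,\nu_1$ on them. By (P2) and Fact A.3, some $m$-round algorithm makes the two laws of the history more than $\alpha$ apart in total variation.

Apply Fact A.2 to the payoffs $\mathbb P^{M_1}(\text{accept})-\mathbb P^{M_0}(\text{accept})$, indexed by pairs $(M_0,M_1)$. A prior on pairs enters only through its two marginals. We obtain one test for which every such difference is at least $\alpha/2$.

Repeat this test. Compare its acceptance frequency with the midpoint of $\max_{M_0}\mathbb P^{M_0}(\text{accept})$ and $\min_{M_1}\mathbb P^{M_1}(\text{accept})$. Hoeffding's inequality gives the claim. ∎

**Completing the proof.** Set

$$n=\lceil32g/\alpha\rceil,\quad R=\lceil\log_2(16k)\rceil,\quad b=16/\alpha+\log(nR),\quad s_i=bg^{k-i},\quad r_i=(2i+1)\Delta .$$

Let $M$ be the true model.

*Step 1: reducing the entropy.* We construct $q_0,\dots,q_{k-1}$ satisfying

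$$q_i(B_M(r_i))\ge e^{-2s_i}.\tag{2}$$

Let $q_0$ attain $N(\Delta)$. It can be taken finitely supported because $\mathcal M$ is finite. Then (2) holds for $i=0$, since $\log N(\Delta)\le g^k$.

For $1\le i\le k-1$, apply Lemma B.2 to $q_{i-1}$ with $r=r_{i-1}$, $\Lambda=2s_{i-1}$, and $s=s_i$. The condition on $n$ holds because $16\Lambda/(\alpha s)=32g/\alpha$. The conclusion implies (2) because $\log(nR)\le s_i$. These stages fail with total probability at most $k2^{-R}\le1/16$.

*Step 2: producing a short list.* Apply Lemma B.2 to $q_{k-1}$ with $r=r_{k-1}$, $\Lambda=2bg$, and $s=16/\alpha$, using four runs of length $n'=\lceil2bg\rceil$. Except with probability $1/16$, the output $q_k$ satisfies

$$q_k(B_M(r_k))\ge\frac{e^{-16/\alpha}}{4n'} .$$

Draw $J=\lceil12n'e^{16/\alpha}\rceil$ independent candidates from $q_k$. Except with probability $e^{-3}$, one of them is within $r_k$ of $\theta_M$.

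*Step 3: selecting a candidate.* For each candidate $a$, use Lemma B.3 with $\delta=1/(16J)$ to distinguish

$$\mathcal M_1=\{M':\rho(\theta_{M'},a)\le r_k\}\qquad\text{from}\qquad\mathcal M_0=\{M':\rho(\theta_{M'},a)>r_k+2\Delta\}.$$

Output any accepted candidate. Except with probability $1/16$, every candidate within $r_k$ of $\theta_M$ is accepted and every candidate beyond $r_k+2\Delta$ is rejected.

The output is therefore within $(2k+3)\Delta$ of $\theta_M$, except with probability $3/16+e^{-3}<1/4$. Since $b\lesssim\log(2kg)$ and $J\lesssim bg$, the number of rounds is at most

$$m\big(knR+4n'+O(\alpha^{-2}J\log J)\big)\lesssim m\,kg\log^2(2kg).\qquad∎$$

### B.2 Proof of Theorem 4

Let $m=T^{\rm cl}(\Delta)$ and $\alpha=1/128$. We verify (P1) and (P2) at scale $2\Delta$. The proof of Theorem 2 then applies at that scale, and $N(2\Delta)\le N(\Delta)$ gives the result.

Property (P2) is immediate from the case $J=2$. For (P1) we use random coding with expurgation. Suppose that an indexed prior $\mu$ has

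$$p:=p_{2\Delta}(\mu)\le2e^{-8/\alpha},\qquad I:=I(V;\mathcal H^m)\le\alpha\log(1/p).$$

We construct a classical $(m,\Delta)$-certificate, which is a contradiction.

Let $P_v$ be the law of the sample given $V=v$, and let $\bar P$ be its marginal law. Draw $J_0=\lfloor1/(8p)\rfloor$ independent indices $v_1,\dots,v_{J_0}$ from the law of $V$. With the sets $G_v$ taken at scale $2\Delta$, define

$$\mathcal M_i=\{M:\ \theta_M\notin G_{v_j}\text{ for all }j\ne i\},\qquad\beta_i=\mu(M\in\mathcal M_i\mid V=v_i).$$

A union bound gives $\mathbb E[1-\beta_i]\le J_0p\le1/8$. Also, $\mathbb E\,D_{\rm KL}(P_{v_i}\|\bar P)=I$.

Call $i$ *good* if $\beta_i\ge1/2$ and $D_{\rm KL}(P_{v_i}\|\bar P)\le4I$. By Markov's inequality, each $i$ is good with probability at least $1/2$. Fix a draw with $J\ge J_0/2\ge1/(32p)$ good indices.

For good $i$, let $\nu_i$ be $\mu(\,\cdot\mid V=v_i)$ conditioned on $\mathcal M_i$. These priors are $2\Delta$-separated by the definition of $\mathcal M_i$. Let $P_i'$ be the law of the sample under $\nu_i$, and write $P_{v_i}=\beta_iP_i'+(1-\beta_i)P_i''$. Revealing the mixture component adds at most $\log2$ to the divergence, so

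$$\beta_iD_{\rm KL}(P_i'\|\bar P)+(1-\beta_i)D_{\rm KL}(P_i''\|\bar P)\le D_{\rm KL}(P_{v_i}\|\bar P)+\log2 .$$

Hence $D_{\rm KL}(P_i'\|\bar P)\le8I+2\log2$.

The information about a uniform good index is at most the average of these divergences. It is therefore at most

$$\tfrac1{16}\log(1/p)+2\log2\le\tfrac18\log\frac1{32p}\le\tfrac18\log J,$$

where the first inequality uses $\log(1/p)\ge30$. This is a classical certificate. ∎

### B.3 Proof of Theorem 5

**The metric.** Put $K=k+1$, $t=hK$, and $c=2+\lceil\log_2\binom tK\rceil$. We use a standard set system from the study of set cover:

$$Z=\{(F,j):F\subseteq[t],\ |F|=K,\ j\in[c]\},\qquad S_i=\{(F,j)\in Z:i\in F\}.$$

Each coordinate lies in exactly a $1/h$ fraction of the sets $S_i$. Let $d=|Z|\le c(eh)^K$ and $D=d+1$. By symmetry, $|S_i|=d/h$.

Form a bipartite graph. Its vertices are the strings $x\in\{0,1\}^Z$ and the *hubs* $(i,y)$, where $i\in[t]$ and $y\in\{0,1\}^{S_i}$. Join $x$ to $(i,x_{S_i})$ for every $i$. The graph is connected, because each coordinate lies outside some $S_i$. Let $\Theta$ be its vertex set with the graph metric, and let $u$ be uniform on the strings.

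We claim that

$$u\big(B(a,2K)\big)\le\tfrac14\qquad\text{for every }a\in\Theta.\tag{3}$$

If $a$ is a hub, a string within distance $2K$ of $a$ is within distance $2K-1$, by parity. It is then within distance $2K$ of any fixed neighbor of $a$. So we may assume that $a$ is a string.

A path of length at most $2K$ between strings visits at most $K$ hubs. Let $F$ be a $K$-set containing their indices. The block $\{F\}\times[c]$ is unchanged along the path. Hence the ball has measure at most $\binom tK2^{-c}\le1/4$, which proves (3).

**The problem for part 1.** The models are the strings $x$, with target $x$. A decision is a set $Q$ of strings with $u(Q)\le1/h$. The observation is $x$ if $x\in Q$, and $\bot$ otherwise.

The hubs $(1,y)$ cover all strings at radius one, so $\log N(1)\le d/h$.

For the lower bound, draw $x\sim u$ and fix the algorithm's randomness. Consider the queries $Q_1,\dots,Q_T$ and the output $a$ that it produces when every answer is $\bot$. It can succeed only if $x$ lies in some $Q_j$ or in $B(a,2K)$. By (3), its success probability is at most

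$$T/h+1/4.\tag{4}$$

Thus $T^\star(2K)\ge h/2$.

**Two rounds defeat every certificate.** Let $\mu$ be an indexed prior with $p=p_1(\mu)\le1/2$, and let $\nu$ be the law of $x$ under $\mu$.

In the first round, query $Q=\{x:\nu(x)>h\,u(x)\}$, which has $u(Q)\le1/h$. In the second, query a uniformly random part of a fixed partition of the cube into $h$ equal parts. The second observation reveals $x$ with probability $1/h$, independently of $(V,x)$. Therefore

$$I_\mu(2)\ge I(V;o^1)+\tfrac1hI(V;x\mid o^1).\tag{5}$$

For the analysis, draw $i$ uniformly and independently, and let $A=(i,x_{S_i})$. Then $A\in G_V$ almost surely. Fact A.1 gives

$$\log(1/p)\le I(V;A)\le I(V;o^1)+I(V;A\mid o^1).\tag{6}$$

When $o^1\ne\bot$, the string $x$ is known, and $A$ carries no further information about $V$. Let $\lambda=\mathbb P(o^1=\bot)$, and suppose $\lambda>0$, since otherwise the last term of (6) vanishes.

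Given $o^1=\bot$, the law of $x$ has density at most $h/\lambda$ with respect to $u$. Bound the mutual information by the average divergence from the law of $A$ under $u$, and apply Fact A.4 for each value of $V$. This gives

$$I(V;A\mid o^1=\bot)\le\frac1h\,\mathbb E\big[D_{\rm KL}(P_{x\mid V,\,o^1=\bot}\|u)\,\big|\,o^1=\bot\big]\le\frac1h\Big(I(V;x\mid o^1=\bot)+\log\frac h\lambda\Big).$$

Multiply by $\lambda$, and use $\lambda\log(h/\lambda)\le\log h$, which holds because $h\ge e$. We obtain

$$I(V;A\mid o^1)\le\frac1hI(V;x\mid o^1)+\frac{\log h}h .$$

Together with (5) and (6), this yields

$$I_\mu(2)\ge\log(1/p)-\frac{\log h}h\ge\frac12\log(1/p),$$

where the last step uses $h\ge4$ and $p\le1/2$. So $T^{\rm F}(1)\le2$, proving part 1.

**Part 2: binary observations.** We hide each answer with the coset code of Ozarow and Wyner (1984). Choose $H\in\mathbb F_2^{D\times6D}$ such that every nontrivial combination of its rows has weight greater than $D$. Such a matrix exists, since by Hoeffding's inequality a random one fails with probability at most $2^De^{-4D/3}<1$. The matrix has full row rank. For every $z$, any $D$ coordinates of a uniform solution of $Hy=z$ are independent uniform bits.

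Let $z_Q(x)=(1,x)$ if $x\in Q$, and $z_Q(x)=0$ otherwise. A model now consists of a target $x$ and, for every admissible $Q$, a vector $y_Q$ with $Hy_Q=z_Q(x)$. A decision reads one bit of one $y_Q$.

Each round of the first problem can be simulated in $6D$ rounds. The preceding argument used only the joint law of $(V,x)$, so $T^{\rm F}(1)\le12D$.

Conversely, draw $x$ uniformly, and draw the $y_Q$ independently and uniformly from their cosets. Under this prior, any $T$-round algorithm can be simulated with at most $T/D$ queries to the first problem. Answer its first $D$ distinct queries to each $y_Q$ with fresh random bits. If it reads another bit of $y_Q$, query $Q$ and sample the rest of $y_Q$ from its conditional law. By (4), $T^\star(2K)\ge hD/2$. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 7

We use the comparison with erasure channels of Polyanskiy and Wu (2017). Let $n=T^\star_{\mathcal K}(\Delta)$ and $m=\lceil24\eta n\rceil$. Fix an indexed prior and an $n$-round algorithm for the constrained problem. Let $E_t$ reveal $X_t$ with probability $\eta$, independently, and equal $\bot$ otherwise.

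Condition on $W=(\mathcal H^{t-1},\pi^t,E_{t+1},\dots,E_n)$. Then $V\to X_t\to o^t$ is a Markov chain whose second step is the channel $\pi^t$. Hence

$$I(V;o^t\mid W)\le\eta\,I(V;X_t\mid W)=I(V;E_t\mid W).$$

Given $\mathcal H^{t-1}$, the decision $\pi^t$ is independent of $(V,E_t,\dots,E_n)$. It follows that

$$I(V;\mathcal H^t,E_{t+1},\dots,E_n)\le I(V;\mathcal H^{t-1},E_t,\dots,E_n).$$

Iterating from $t=n$ down to $t=1$ gives $I(V;\mathcal H^n)\le I(V;E_1,\dots,E_n)$.

Suppose the unconstrained problem has a classical $(m,\Delta)$-certificate with $J$ hypotheses. By Markov's inequality, more than $m$ samples are revealed with probability at most $1/24$. Conditioning on the erasure pattern and using exchangeability,

$$I(V;\mathcal H^n)\le I(V;X_1,\dots,X_m)+\tfrac1{24}\log J\le\tfrac16\log J .$$

Here $p_\Delta=1/J$, so this contradicts Proposition 1 for a successful $n$-round algorithm. Therefore $T^{\rm cl}(\Delta)\le m$, and Theorem 4 finishes the proof. ∎

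### C.2 Proof of Proposition 8

Let $u$ be uniform on $\{0,1\}^d$, and put $\beta=2e^{-2\varepsilon^2d}$. The model and the target are both $x\in\{0,1\}^d$. A decision is a pair $(Q,j)$ with $u(Q)\le\beta$ and $j\in[d]$. The observation is $x_j$ if $x\in Q$, and $\bot$ otherwise.

Let $A_1,\dots,A_J$ be sets at pairwise distance greater than $2\varepsilon d$, ordered by decreasing size. Let $O$ and $E$ be the unions of the sets with odd and even indices. Then $u(O\setminus A_1)\le u(E)\le u(O)$.

The function $\rho(\cdot,O)$ is 1-Lipschitz, vanishes on $O$, and exceeds $2\varepsilon d$ on $E$. Throughout one of these two sets, it deviates from its mean by at least $\varepsilon d$ in a fixed direction. McDiarmid's inequality gives

$$u(E)=\min\{u(E),u(O)\}\le e^{-2\varepsilon^2d}.$$

Thus $Q=A_2\cup\dots\cup A_J$ is admissible. Querying $(Q,j)$ for all $j$ either reveals $x$ or shows that $x\in A_1$.

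For estimation, each ball of radius $d/4$ has measure at most $e^{-d/8}\le1/4$. The argument for (4) bounds the success probability by $T\beta+1/4$. Hence $T^\star(d/4)\ge1/(2\beta)$. ∎

### C.3 Proof of Proposition 9

**Construction.** Index the models by $x\in[2^K]$. For $i,j\le K^4$, choose independent uniformly random functions $c_j:[2^K]\to\{0,1\}$ and $f_i:[2^K]\to[K]$. A *code arm* $j$ has reward $c_j(x)/2$. A *key arm* $(i,y)$, with $y\in[K]$, has reward $\mathbf 1\{f_i(x)=y\}$. The $1/4$-optimal arms are exactly the key arms with reward one.

For large $K$, we can fix the functions so that the following hold.

- (a) Any two models agree on at most a $2/3$ fraction of the $c_j$, and on at most a $1.01/K$ fraction of the $f_i$.
- (b) If a set $C$ of models is obtained by fixing at most $K/8$ of the bits $c_j$, then each key arm is optimal for at most $2|C|/K+2^{K/2}$ models in $C$.

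Indeed, by Hoeffding's inequality, (a) fails with probability at most $4^Ke^{-\Omega(K^2)}$. Property (b) is trivial when $|C|\le2^{K/2}$. For a larger $C$ and a given arm, it fails with probability at most $\exp(-2^{K/2}/K^2)$, conditionally on the $c_j$. There are only $e^{O(K\log K)}$ choices of $C$ and of the arm.

**The problem is hard.** Draw $x$ uniformly, and fix the randomness of an algorithm with $T\le K/8$ rounds. Run it with every key arm answered by zero. This partitions the models into at most $2^T$ sets $C$ as in (b). On each set, the algorithm pulls or outputs at most $T+1$ key arms, and the real run succeeds only if one of them is optimal. The success probability is therefore at most

$$(T+1)\big(2/K+2^{T-K/2}\big)<3/4 .$$

**There is no certificate.** Let $\mu$ be an indexed prior with $p=p_{1/4}(\mu)\le1/2$. A uniform key arm is optimal with probability $1/K$, so $p\ge1/K$.

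Call $v$ *large* if its conditional prior is supported on $n\ge100K$ models. For large $v$, let $Y$ count those models for which a uniform key arm is optimal. By (a) and the Cauchy–Schwarz inequality, that arm lies in $G_v$ with probability

$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{(n/K)^2}{n/K+1.01(n/K)^2}\ge0.98 .$$

Call a model *heavy* if its prior mass is at least $K^{-3}$, and *light* otherwise. Pull $m=\lceil10\log K\rceil$ independent uniform code arms. By (a), a fixed model other than the true one is consistent with the answers with probability at most $(2/3)^m\le K^{-4}$. Let $\sigma$ be the probability that $V$ is not large and the true model is light.

*Case 1: $\sigma\le1/5$.* If some heavy model is consistent, output one of its optimal arms. Otherwise output a uniform key arm. A false heavy model is consistent with probability at most $1/K$. The output therefore lies in $G_V$ with probability at least $1-1/5-0.02-1/K\ge3/4$. Proposition 1 gives $I_\mu(m)>\frac16\log(1/p)$.

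*Case 2: $\sigma>1/5$.* Consider the event that $V$ is not large and some light model in its support is consistent with the history. This event has probability greater than $1/5$. If the history is replaced by an independent copy, its probability is at most $100K(K^{-3}+K^{-4})\le200/K^2$. For large $K$, Fact A.1 gives

$$I_\mu(m)\ge\tfrac15\log(K^2/200)-\log2>\tfrac16\log K\ge\tfrac16\log(1/p).$$

In neither case is $\mu$ an $(m,1/4)$-certificate. ∎
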